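# The Evaluation Complexity of Grey-Box Optimisation with Few Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region methods for grey-box optimisation rebuild a reduced model of the black box at every iteration. With $m$ black-box inputs, this leads to bounds of order $m\epsilon^{-2}$ evaluations, even when the problem has only $d\ll m$ degrees of freedom. We show that the leading term depends on $d$ alone. For smooth problems whose equality constraints are uniformly regular and hold at the starting point, a deterministic algorithm finds an $\epsilon$-critical point with

$$O\left(m+\frac{dG}{\epsilon^2}+\frac{mG}{\epsilon\log(2+m\epsilon/d)}\right)$$

exact evaluations, where $G$ bounds the initial optimality gap. Black-box outputs may enter any constraint, and recycles need not be contractive. We also prove that every deterministic algorithm needs $\Omega(mG/(\epsilon\log m))$ evaluations when $\epsilon\le1/10$ and $C\log m\le G/\epsilon\le e^{m/C}$, for a universal constant $C$. This holds already with one degree of freedom and an infinitely smooth black box. In this range the bounds agree up to constants if $m\ge(d/\epsilon)^2$. For sufficiently large $d$, a known lower bound for the term in $d$ gives agreement within a factor $O(\log m)$ for all $m\ge d$ in the range.

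## 1. Introduction

A process flowsheet usually has many variables and few decisions. Once a few operating conditions are fixed, the balances and recycle equations determine the rest. Reduced-space solvers have long exploited this structure when derivatives of the equations are available [1][2].

In a grey-box problem, some equations have the form $y=t(w)$, where $t$ is a simulator with $m$ inputs that returns only values. The remaining, glass-box, equations are explicit. The trust-region (TR) filter method of Eason and Biegler [3][4] and the TR funnel method of Hameed et al. [5] replace $t$ by a local reduced model (RM), solve a subproblem and rebuild the RM. Linear interpolation takes $m+1$ evaluations each time.

Hameed et al. identify two obstacles to scaling these methods: the growth of sampling with $m$, and the presence of many black-box constraints. Both arise, for example, if $t$ maps the discretised state of an adsorption bed to its state one cycle later and cyclic steady state is imposed. Then $m$ is large while the number $d$ of degrees of freedom is small.

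The analyses in [3]–[5] concern limit points and do not bound the number of evaluations. Finite-difference TR methods for composite problems have bounds of the form dimension times $\epsilon^{-2}$ [6]. Xia and Yuan [7] proved that this product is unavoidable for high-dimensional unconstrained problems, where $d=m$. If the feasible manifold is known, zeroth-order Riemannian methods pay only for its dimension [8].

Here, however, the black box defines the manifold. Finding even one tangent vector means solving a linear system with an unknown Jacobian and without access to its transpose. This can take about $m$ matrix-vector products, even for an orthogonal matrix [9][10].

We determine how often that price must be paid. A descent method may take order $G/\epsilon^2$ steps, but it travels a distance of only order $G/\epsilon$. We show that $m$ is charged to the distance and $d$ to the steps.

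- **Upper bound.** Under smoothness and regularity assumptions, and from a start satisfying the equalities, $O(d)$ evaluations per step suffice, together with an occasional complete Jacobian. When $m$ is large, one complete Jacobian serves for a distance of order $\log m$ (Theorem 1). In particular, for $m\le d/\epsilon$ the cost is $O(m+dG/\epsilon^2)$.
- **Lower bound.** In the parameter range given in the abstract, no deterministic algorithm can avoid order $m/\log m$ evaluations per unit of distance, whatever RM it uses (Theorem 2).
- **Cheap models.** A free model whose Jacobian has a sufficiently small, fixed error removes $m$ from the bound (Corollary 2).

The algorithm combines several older ideas. Updating derivatives alongside the state is piggyback iteration [11]. Reusing a Jacobian goes back to Shamanskii [12] and has a recent complexity theory for Hessians [13]. The inverse update is the Schulz step used in Ulm's method [14], which we apply recursively without forming it.

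The lower bound uses a hidden path, as in Hirsch, Papadimitriou and Vavasis [15], and a resisting oracle for linear systems [16]. Its new ingredient is a path of length $O(\log m)$ from the identity to a signed cyclic shift, along which no product gives a shortcut to the inverse. Dodis and Puniya [17] found a related logarithmic threshold for inverting Feistel networks whose intermediate values are public.

Section 2 describes the algorithm and Section 3 states the bounds. Section 4 discusses implementation and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Reduced-Space Trust-Region Framework

We consider

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=t(w), \tag{1}$$

where $x=(w,y,z)\in\mathbb R^n$ and $t:\mathbb R^m\to\mathbb R^p$. The functions $f,g,h$ and their derivatives are free. One *evaluation* returns the exact vector $t(w)$ at any chosen $w$. Write

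$$c(x)=\big(h(x),\,y-t(w)\big)\in\mathbb R^{n-d},\qquad J(x)=c'(x).$$

Thus $d\ge1$ is the number of variables minus the number of equalities. Norms are Euclidean or spectral, $A^\dagger$ is the pseudo-inverse, and $s_{\min}(A)$ is the least of the $n-d$ singular values of an $(n-d)\times n$ matrix.

The inequalities are handled through a parameter $\Lambda>0$. Put

$$\psi_0=f,\qquad \psi_i=f+\Lambda g_i,\qquad \psi=\max_{i\ge0}\psi_i=f+\Lambda g^+,$$

where $g^+=\max\{0,\max_i g_i\}$. If there are no inequalities, $\psi=f$. We make three assumptions, with known constants $L,\kappa\ge1$.

**AS1** (Smoothness). The maps $J$ and $\nabla\psi_i$ are $L$-Lipschitz, and $\|\nabla\psi_i\|\le L$.

**AS2** (Regularity). If $c(x)=0$ and $\psi(x)\le\psi(x_0)$, then $s_{\min}(J(x))\ge1/\kappa$.

**AS3** (Starting Point). We have $c(x_0)=0$, and $\psi(x)\ge\psi(x_0)-G$ whenever $c(x)=0$.

AS2 quantifies the rank condition in the Mangasarian–Fromovitz constraint qualification (MFCQ). The starting point may violate the inequalities.

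**Definition 1** (Approximate Criticality). *A point $x$ is $\epsilon$-critical if there are multipliers $\lambda$ and $\mu\ge0$, with $\sum_i\mu_i\le\Lambda$, such that*

$$\|c(x)\|\le\epsilon^2,\qquad \Big\|\nabla f(x)+J(x)^T\lambda+\sum_i\mu_i\nabla g_i(x)\Big\|\le\epsilon,\qquad \Lambda g^+(x)-\mu^Tg(x)\le\epsilon^2. \tag{2}$$

Without inequalities, these are the approximate Karush–Kuhn–Tucker (KKT) conditions. With inequalities, there are two cases.

- If $\sum_i\mu_i\le\Lambda/2$, then $g^+\le2\epsilon^2/\Lambda$ and $|\mu^Tg|\le\epsilon^2$. The point is approximately KKT.
- Otherwise, a convex combination of the $\nabla g_i$ has a component in $\ker J$ of norm at most $2(\epsilon+\|\nabla f\|)/\Lambda$. This is the usual alternative of approximate infeasible stationarity or near failure of MFCQ.

Let $K=\kappa L$. Rescale $x$ by $K$ and $c$ by $\kappa^2L$, and replace $\epsilon$ by $\epsilon/K$. The assumptions then hold with $\kappa=L=1$, and (2) for the rescaled problem implies (2) for the original one. The unknown part of $J$ is still the Jacobian of a function of $w$, which we continue to call $t$. **The rest of this section and Appendix A use these units**, with $0<\epsilon\le1$.

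The TR radius and sampling radius are

$$\delta=\epsilon/100,\qquad \sigma=\delta/\sqrt m.$$

The algorithm maintains an iterate $x_k$, an $n\times d$ matrix $Z_k$ with orthonormal columns approximating the tangent space, and an approximate right inverse $B$ of the Jacobian.

### 2.1 Reduced Models Built on Demand

The RM at $x_k$ is $t(w_k)+R_k(w-w_k)$, but $R_k$ is sampled only in the directions that are needed. For each $k$ we store orthonormal vectors $q_i$ and the quotients

$$b_i=\big(t(w_k+\sigma q_i)-t(w_k)\big)/\sigma.$$

To multiply $R_k$ by $u$, first take the component of $u$ orthogonal to the stored vectors. If it is nonzero, normalise it, store it and evaluate its quotient. Then return $\sum_i(q_i^Tu)b_i$.

For the analysis, define $R_kq_i=b_i$ for every direction sampled at $x_k$ during the run, and let $R_k=t'(w_k)$ on their orthogonal complement. Every returned product is exactly a product with this matrix, so we may regard it as fixed.

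Let $A_k$ be $J(x_k)$ with $t'(w_k)$ replaced by $R_k$. Each of the at most $m$ quotients has error at most $\sigma/2$, and hence

$$\|A_k-J(x_k)\|\le\sqrt m\,\sigma/2=\delta/2. \tag{3}$$

Once $t(w_k)$ is known, a product with $A_k$ costs at most one evaluation. Forming $A_k$ completely costs at most $m$.

### 2.2 Trust-Region Subproblem and Criticality Check

Let $v_k$ solve the convex problem in $d$ variables

$$\psi_k^*=\min_{\|v\|\le\delta}\ \max_i\big\{\psi_i(x_k)+\nabla\psi_i(x_k)^TZ_kv\big\}. \tag{4}$$

The criticality measure is $\chi_k=(\psi(x_k)-\psi_k^*)/\delta$. If $\chi_k>\epsilon/2$, we take the step

$$x_{k+1}=x_k+Z_kv_k-Bc(x_k). \tag{5}$$

The last term keeps the infeasibility below $7\delta^2$. This bound plays the part of the funnel width in [5], and no acceptance test is needed.

### 2.3 Tangent Update

The tangent basis receives one correction per step:

$$Y=Z_k-BA_{k+1}Z_k,\qquad Z_{k+1}=Y(Y^TY)^{-1/2}. \tag{6}$$

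Its error stays of order $\delta$ even though $B$ is accurate only to a fixed tolerance.

### 2.4 Preconditioner Update

Every $\nu=\lfloor1/(40\delta)\rfloor$ steps, we replace $B$ by

$$B^+=(I-Z_{k+1}Z_{k+1}^T)\,B\,(2I-A_{k+1}B). \tag{7}$$

This operator is stored as a procedure. Applying it takes two applications of the previous $B$ and one product with $A_{k+1}$. If we start from an explicit matrix and make $j$ such updates, one application therefore costs at most $2^j-1$ evaluations. Every $T$th update is replaced by a restart from a complete Jacobian, where

$$T=1+\Big\lfloor\tfrac12\log_2\max\{1,m\epsilon/d\}\Big\rfloor. \tag{8}$$

### 2.5 Algorithm

1. Form $A_0$ completely. Let $Z_0$ be an orthonormal basis of $\ker A_0$, and set $B=A_0^\dagger$ and $k=0$.
2. Solve (4). If $\chi_k\le\epsilon/2$, return $x_k$.
3. Compute $x_{k+1}$ from (5) and evaluate $t(w_{k+1})$.
4. Compute $Z_{k+1}$ from (6).
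5. If $T\nu$ divides $k+1$, form $A_{k+1}$ completely and set $B=A_{k+1}^\dagger$. Otherwise, if $\nu$ divides $k+1$, replace $B$ by (7).
6. Increase $k$ by one and go to step 2.

## 3. Evaluation Complexity

The results are stated in the original units.

**Theorem 1** (Upper Bound). *Under AS1–AS3, for $0<\epsilon\le1$, the algorithm returns an $\epsilon$-critical point after at most*

$$C\left(m+\frac{dK^2G}{\epsilon^2}+\frac{mKG}{\epsilon\log\big(2+m\epsilon/(Kd)\big)}\right) \tag{9}$$

*evaluations, where $K=\kappa L$ and $C$ is universal.*

There is no explicit dependence on the number of glass-box variables, black-box outputs or inequalities. At most $m+1$ evaluations are ever made for one iterate, so the usual bound $O(m+mK^2G/\epsilon^2)$ also holds. Thus $d$ can be replaced by $\min\{d,m\}$ in the leading term.

The lower bound applies to arbitrary deterministic algorithms. They may sample anywhere, retain all data and perform unlimited glass-box computation.

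**Theorem 2** (Lower Bound). *There are universal constants $L_0,C_0\ge1$ and $c_0>0$ with the following property. Let $d\ge1$, $m\ge2$, $0<\epsilon\le1/10$ and*

$$C_0\log m\le G/\epsilon\le e^{m/C_0}. \tag{10}$$

*There are a starting point and a glass box with $d$ degrees of freedom, $m$ black-box inputs and no inequalities, such that every deterministic algorithm using fewer than*

$$c_0\,\frac{mG}{\epsilon\log m}$$

*evaluations fails to return an $\epsilon$-critical point for some black box $t$. The resulting problem satisfies AS1–AS3 with $\kappa=2$ and $L=L_0$. Moreover, $t$ is infinitely differentiable, and its derivatives of each order are bounded by a constant depending only on that order.*

The last statement shows that greater smoothness and higher-order RMs cannot remove this cost.

Let $N^*$ be the least worst-case number of evaluations of a deterministic algorithm, over problems with the given $m,d,G$ and with $\kappa=2$, $L=L_0$.

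**Corollary 1** (Optimality). *Assume the conditions of Theorem 2, with $C_0$ sufficiently large.*

*(a) If $m\ge(d/\epsilon)^2$, then*

$$N^*=\Theta\left(\frac{mG}{\epsilon\log m}\right).$$

*(b) If $m\ge d\ge C_0(G/\epsilon^2)\log(2+G/\epsilon^2)$, then*

$$\Omega\left(\frac{dG}{\epsilon^2}+\frac{mG}{\epsilon\log m}\right)\le N^*\le O\left(\frac{dG}{\epsilon^2}+\frac{mG}{\epsilon}\right).$$

*In particular, $N^*=\Theta(dG/\epsilon^2)$ if also $m\le d/\epsilon$.*

The lower bound on the term in $d$ is taken from [7], as is its condition on $d$.

The term in $m$ is the cost of maintaining a preconditioner. It disappears when a low-fidelity model supplies one.

**Corollary 2** (A Cheap Model Removes $m$). *Under the assumptions of Theorem 1, suppose a matrix $M(x)$ is available for free and satisfies $\|M(x)-J(x)\|\le1/(10\kappa)$ for all $x$. Then*

$$O\big(d\log(2K/\epsilon)+dK^2G/\epsilon^2\big)$$

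*evaluations suffice.*

The accuracy required of this model does not depend on $\epsilon$.

## 4. Implementation

The upper bound uses no global optimisation. Each iteration solves the convex problem (4) and performs linear algebra of polynomial cost, since the recursion (7) has at most $\sqrt m$ leaves. The gap $G$ need not be known.

The simplest version takes $T=1$ and never uses (7). It alternates inexpensive reduced-space steps with periodic complete Jacobians. The same proof gives it the bound $O(m+dK^2G/\epsilon^2+mKG/\epsilon)$, so recursion is needed only for the logarithmic saving. The constants are chosen for the analysis, and no numerical experiments are reported.

## 5. Conclusions and Recommendations

For regular grey-box problems started on the equality constraints, the leading cost is proportional to the degrees of freedom. The number of black-box inputs enters at order $\epsilon^{-1}$, and deterministic methods cannot eliminate that term in the range (10). Together, these results suggest sampling tangent directions at every step and spending complete RM builds only on the preconditioner.

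Three questions remain open. The first is whether randomisation can reduce the term in $m$, since our lower bound uses determinism. The second is the exact logarithm between $m=d/\epsilon$ and $m=(d/\epsilon)^2$. The third is the best term in $d$ when $d$ is below the threshold of Corollary 1(b).

## Appendix A: Proof of the Upper Bound

Here $\kappa=L=1$ and $\delta=\epsilon/100\le1/100$.

**Lemma 1** (Nearby feasible point). *If $s_{\min}(J(x))\ge1/2$ and $\theta=\|c(x)\|\le1/16$, then $c$ has a zero within distance $4\theta$ of $x$.*

**Proof.** On the ball of radius $4\theta$ in the row space of $J(x)$, consider

$$u\mapsto u-J(x)^\dagger c(x+u).$$

Its derivative on that space is $J(x)^\dagger(J(x)-J(x+u))$, of norm at most $8\theta\le1/2$. The image of zero has norm at most $2\theta$. The map is therefore a contraction of the ball into itself. At its fixed point $c(x+u)=0$, because $J(x)^\dagger$ is injective. ∎

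**Lemma 2** (Approximate tangent space). *Let $s_{\min}(A)\ge0.99$, and let $Z$ have $d$ orthonormal columns with $\|AZ\|\le2.5\delta$. Let $P$ be the orthogonal projector onto $\ker A$. If $Z^Tu=0$, then*

$$\|Pu\|\le3\delta\|u\|,\qquad \|Au\|\ge0.96\|u\|.$$

**Proof.** The kernel of $A$ and the range of $Z$ both have dimension $d$. The sine of their largest principal angle is therefore

$$\|P(I-ZZ^T)\|=\|(I-P)Z\|=\|A^\dagger AZ\|\le3\delta.$$

This proves the first inequality. For the second,

$$\|Au\|\ge0.99\|(I-P)u\|\ge0.99(1-3\delta)\|u\|\ge0.96\|u\|.\qquad∎$$

**Lemma 3** (Preconditioner update). *In addition to the assumptions of Lemma 2, suppose $\|AZ\|\le2\delta$, $\|B\|\le2$ and $\|I-AB\|\le1/4$. Then $B^+=(I-ZZ^T)B(2I-AB)$ satisfies*

$$\|I-AB^+\|\le1/8,\qquad \|B^+\|\le2.$$

**Proof.** Put $B'=B+B(I-AB)$. Then $\|B'\|\le5/2$ and $I-AB'=(I-AB)^2$. Hence

$$\|I-AB^+\|\le\tfrac1{16}+\|AZ\|\,\|B'\|\le\tfrac1{16}+5\delta\le\tfrac18.$$

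The range of $B^+$ is orthogonal to $Z$, so Lemma 2 gives $\|B^+\|\le\|AB^+\|/0.96\le2$. ∎

**Lemma 4** (Invariants and descent). *At the beginning of iteration $k$, let $a$ be the largest multiple of $\nu$ not exceeding $k$. Then*

$$\|c(x_k)\|\le7\delta^2,\qquad \|A_kZ_k\|\le2\delta,\qquad s_{\min}(J(x_k))\ge1-28\delta^2, \tag{A1}$$

$$\|B\|\le2,\qquad \|I-A_aB\|\le1/8. \tag{A2}$$

*There is a zero of $c$ within distance $28\delta^2$ of $x_k$. If a step is taken, then*

$$\|x_{k+1}-x_k\|\le2\delta,\qquad \psi(x_{k+1})\le\psi(x_k)-34\delta^2. \tag{A3}$$

**Proof.** The singular-value bound in (A1), together with (3), implies $s_{\min}(A_k)\ge0.99$. The claims about the state thus hold at $k=0$ by AS2, AS3 and the initialisation. Assume they hold at $k$, and that (A3) holds for all earlier steps.

*Step length.* The step $s=Z_kv_k-Bc(x_k)$ satisfies $\|s\|\le\delta+14\delta^2\le2\delta$. For $j\in\{k,k+1\}$, (3) now gives

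$$\|A_j-A_a\|\le2\delta\nu+\delta\le\tfrac1{20}+\tfrac1{100}\le\tfrac1{16}.$$

It follows from (A2) that

$$\|I-A_jB\|\le1/4\qquad(j=k,k+1). \tag{A4}$$

*Infeasibility.* By (3), $\|I-J(x_k)B\|\le1/4+\delta$ and $\|J(x_k)Z_k\|\le2.5\delta$. Taylor's theorem gives

$$\|c(x_{k+1})\|\le(\tfrac14+\delta)7\delta^2+2.5\delta^2+2\delta^2\le7\delta^2.$$

*Descent.* For each $i$,

$$\psi_i(x_{k+1})\le\psi_i(x_k)+\nabla\psi_i(x_k)^TZ_kv_k+14\delta^2+2\delta^2.$$

Take the maximum over $i$ and use $\chi_k>50\delta$. This gives $\psi(x_{k+1})\le\psi(x_k)-34\delta^2$, completing (A3).

*Regularity.* We have $s_{\min}(J(x_{k+1}))\ge1-28\delta^2-2\delta\ge1/2$. Lemma 1 gives a zero $\hat x$ of $c$ within $28\delta^2$ of $x_{k+1}$. Since $\psi$ is 1-Lipschitz,

$$\psi(\hat x)\le\psi(x_{k+1})+28\delta^2\le\psi(x_0).$$

AS2 applies at $\hat x$, and so $s_{\min}(J(x_{k+1}))\ge1-28\delta^2$.

*Tangent basis.* Since $\|A_{k+1}-A_k\|\le3\delta$, we have $\|A_{k+1}Z_k\|\le5\delta$. The matrix $Y$ in (6) is within $10\delta$ of $Z_k$, so its singular values are at least $0.9$. By (A4),

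$$\|A_{k+1}Y\|=\|(I-A_{k+1}B)A_{k+1}Z_k\|\le1.25\delta.$$

Thus $Z_{k+1}$ is well defined and $\|A_{k+1}Z_{k+1}\|\le1.25\delta/0.9\le2\delta$.

*Preconditioner.* If $\nu$ does not divide $k+1$, neither $a$ nor $B$ changes. At a restart, (A2) follows from $s_{\min}(A_{k+1})\ge0.99$. At an update (7), it follows from (A4) and Lemma 3. ∎

**Lemma 5** (Termination test). *If $\chi_k\le\epsilon/2$, then $x_k$ is $\epsilon$-critical.*

**Proof.** Apply the minimax theorem to (4). There are weights $\pi_i\ge0$, summing to one, such that

$$\delta\chi_k=\Big[\psi(x_k)-\sum_i\pi_i\psi_i(x_k)\Big]+\delta\|Z_k^T\bar g\|,\qquad \bar g=\sum_i\pi_i\nabla\psi_i(x_k).$$

Both terms on the right are nonnegative. Put $\mu_i=\Lambda\pi_i$ for $i\ge1$. The bracket equals $\Lambda g^+-\mu^Tg$ and is at most $\delta\epsilon/2\le\epsilon^2$. Also, $\bar g=\nabla f+\sum_i\mu_i\nabla g_i$, with $\|\bar g\|\le1$ and $\|Z_k^T\bar g\|\le\epsilon/2$.

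Lemma 2, applied with $A=J(x_k)$, gives

$$\min_\lambda\|\bar g+J(x_k)^T\lambda\|=\|P\bar g\|\le\epsilon/2+3\delta\le\epsilon.$$

The remaining condition in (2) follows from (A1). ∎

**Proof of Theorem 1.** Suppose $k\ge1$ steps have been taken. Lemma 4 and AS3 give

$$34k\delta^2\le G+28\delta^2,$$

so $k\le G/(6\delta^2)$. The algorithm therefore stops, and Lemma 5 applies to its output.

Apart from restarts, a step uses one evaluation at the new point, $d$ products with $A_{k+1}$ and $d+1$ applications of $B$. At most $T-1$ updates (7) are nested, so the step costs at most $(d+1)2^{T-1}$ evaluations. A restart costs at most $m$ and occurs every $T\nu$ steps, where $\nu\ge1/(80\delta)$. The total is at most

$$m+1+\frac{G}{6\delta^2}\left((d+1)2^{T-1}+\frac{80m\delta}{T}\right). \tag{A5}$$

Put $\omega=m\epsilon/d$. By (8), $T=\Theta(\log(2+\omega))$ and $2^{T-1}\le\max\{1,\sqrt\omega\}$. If $\omega\ge1$, then

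$$d\sqrt\omega=\frac{m\epsilon}{\sqrt\omega}=O\left(\frac{m\epsilon}{\log(2+\omega)}\right).$$

Substituting in (A5) and undoing the scaling proves (9). ∎

**Proof of Corollary 2.** After scaling, $\|M-J\|\le1/10$. At $k=0$, and whenever $\nu$ divides $k$, set $B=M(x_k)^\dagger$. By (A1) and (3),

$$\|B\|\le1.13,\qquad \|I-A_kB\|=\|(M(x_k)-A_k)B\|\le0.105\cdot1.13<1/8.$$

Thus (A2) holds, and applying $B$ is free.

To initialise $Z$, take an orthonormal basis of $\ker M(x_0)$. Its error $e=\|A_0Z\|$ is at most $0.105$. Repeating (6) with $A_0$ replaces $e$ by at most $(e/8)/(1-2e)\le e/6$, at a cost of $d$ evaluations. After $O(\log(1/\delta))$ repetitions, $e\le2\delta$. Lemmas 4 and 5 now apply, and each step costs at most $d+1$ evaluations. ∎

## Appendix B: Proof of the Lower Bound

The feasible set will follow a hidden curve. Along the curve, a block of the Jacobian repeatedly turns from the identity into a signed cyclic shift. The curve then moves in the direction that is hardest to recover from products with these matrices.

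Fix a nondecreasing $C^\infty$ function $\alpha$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Fix also a $C^\infty$ function $\beta$, with values in $[0,1]$, that is one on $(-\infty,1/4]$ and zero on $[1,\infty)$.

### A Short Path to the Cyclic Shift

**Lemma 6.** *Let $r=2^\ell$ with $\ell\ge1$, and let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb R^r$. There is a $C^\infty$ path of orthogonal matrices $H(s)$, $0\le s\le\ell$, such that*

$$H(0)=I,\qquad H(\ell)e_{r-1}=-e_0,\qquad H(s)e_i\in\operatorname{span}(e_0,\dots,e_{i+1})\quad(i<r-1). \tag{B1}$$

*Its derivatives of positive order vanish at both ends and are bounded by constants depending only on the order.*

**Proof.** For $0\le j\le\ell$, divide the indices into consecutive blocks of length $2^j$. Let $P_j$ send each basis vector to the next one in its block, and the last vector to $\eta_j$ times the first. Here $\eta_0=1$ and $\eta_j=-1$ for $j\ge1$. Then $P_0=I$ and $P_\ell e_{r-1}=-e_0$.

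Consider a block of length $2^{j+1}$ whose halves begin at $a$ and $b=a+2^j$. Define the rotation

$$e_a\mapsto\cos\vartheta\,e_a+\eta_j\sin\vartheta\,e_b,\qquad e_b\mapsto\cos\vartheta\,e_b-\eta_j\sin\vartheta\,e_a.$$

Let $U_j(\vartheta)$ perform this rotation in all such blocks at once, fixing the other basis vectors.

The matrix $P_j$ sends the last vectors of the two halves, $e_{b-1}$ and $e_{b+2^j-1}$, to $\eta_je_a$ and $\eta_je_b$. Their images under $U_j(\vartheta)P_j$ lie in $\operatorname{span}(e_a,e_b)$, and at $\vartheta=\pi/2$ they are $e_b$ and $-e_a$. Every other $e_i$ in the block is sent to $e_{i+1}$ for all $\vartheta$.

It follows that $U_j(\vartheta)P_j$ has the span property in (B1), and that $U_j(\pi/2)P_j=P_{j+1}$. Set

$$H(j+\tau)=U_j\big(\tfrac\pi2\alpha(\tau)\big)P_j,\qquad 0\le\tau\le1,\quad 0\le j<\ell.$$

The rotations act in mutually orthogonal planes, so the derivative bounds do not depend on $r$. All derivatives vanish at the integers. ∎

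### The Problem

It suffices to treat $d=1$, since unused glass-box variables can be added. Let $r=2^\ell$ be the largest power of two with $3r\le m-1$. Condition (10) forces $m$ to be large when $C_0$ is large, so $\ell\ge1$.

Write $w=(u,\xi)\in\mathbb R\times\mathbb R^{m-1}$. Fix a number $S$ of stages and put $R=S(2\ell+1)$. For $0\le j<S$, stage $j$ consists of the values

$$u=j(2\ell+1)+s,\qquad 0\le s\le2\ell+1.$$

Each stage has its own orthonormal frame $e_0,\dots,e_{r-1}$ in $\mathbb R^{m-1}$, to be chosen later. Let $H$ act as in Lemma 6 on this frame and as the identity on its orthogonal complement. Starting from $p_0=0$, define on stage $j$

$$\gamma(u)=p_j+2\alpha(s-\ell)e_{r-1},\qquad p_{j+1}=p_j+2e_{r-1},$$

$$Q(u)=H\big(\min\{s,\ \ell,\ 2\ell+1-s\}\big).$$

Extend $\gamma$ and $Q$ constantly outside $[0,R]$. Both are $C^\infty$, with derivative bounds depending only on the order.

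The black box has outputs $y=(y_0,y_1)\in\mathbb R\times\mathbb R^{m-1}$ and is given by

$$t(u,\xi)=\beta\big(\|\xi-\gamma(u)\|^2\big)\,\Big(1,\ Q(u)\big(\xi-\gamma(u)\big)\Big). \tag{B2}$$

The glass box has one further variable $z\in\mathbb R$. Its equations and objective are

$$z^2+1-2y_0=0,\qquad y_1=0,\qquad f=-\zeta\int_0^u\big(1-\alpha(\tau-R)\big)\,d\tau, \tag{B3}$$

with $0<\zeta$ to be chosen. There are $2m+1$ variables and $2m$ equalities. The starting point is $u=0$, $\xi=0$, $y=(1,0)$, $z=1$. Neither this point nor (B3) depends on the frames.

**Lemma 7.** *There is a universal $C_1\ge1$ such that the following holds for $\zeta=2C_1\epsilon$, $\epsilon\le1/10$ and every choice of frames. The problem satisfies AS1–AS3 with $\kappa=2$, a universal $L_0$ and gap at most $\zeta(R+1)$. Every $\epsilon$-critical point satisfies*

$$u>R,\qquad \|\xi-p_S\|<1.$$

**Proof.** The black box vanishes when $\|\xi-\gamma(u)\|\ge1$. On the remaining set, the chain rule bounds its derivatives by constants depending only on their order. Since $\zeta\le C_1/5$, AS1 follows. The gap bound follows from (B3).

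Suppose $\|c(x)\|\le1/100$. The two equations involving $y_0$ imply that the factor $\beta$ in (B2) is at least $2/5$. The equations involving $y_1$ imply $\beta\|\xi-\gamma(u)\|\le1/50$. Thus

$$\|\xi-\gamma(u)\|\le1/20, \tag{B4}$$

and this factor equals one in a neighbourhood of $w$.

If $c(x)=0$, we obtain $\xi=\gamma(u)$, $y_0=1$ and $z=\pm1$. Order the constraints as the two equations in (B3), followed by $y_0-t_0$ and $y_1-t_1$. The equation $J\dot x=(\rho_1,\rho_2,\rho_3,\rho_4)$ has the solution

$$\dot u=0,\quad \dot y_0=\rho_3,\quad \dot y_1=\rho_2,\quad \dot z=\frac{\rho_1+2\rho_3}{2z},\quad \dot\xi=Q^T(\rho_2-\rho_4).$$

Its norm is at most $\sqrt3\,\|\rho\|$, which proves AS2 with $\kappa=2$.

At any point satisfying (B4), the vector with

$$\dot u=1,\qquad \dot\xi=\gamma'-Q^TQ'(\xi-\gamma),\qquad \dot y=0,\qquad \dot z=0$$

lies in $\ker J$. Its norm is at most a universal $C_1$, independent of $\zeta$. If $u\le R$, its inner product with $\nabla f+J^T\lambda$ is $-\zeta$ for every $\lambda$. The KKT residual is then at least $\zeta/C_1=2\epsilon$.

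An $\epsilon$-critical point has $\|c\|\le1/100$, and therefore has $u>R$. There $\gamma(u)=p_S$, so (B4) finishes the proof. ∎

### The Resisting Oracle

**Lemma 8.** *Suppose $Sr<\tfrac12e^{r/8}$. For every deterministic algorithm making fewer than $S(r-1)$ evaluations, there are frames for which its output satisfies $\|\xi-p_S\|\ge\sqrt3$.*

**Proof.** Regard the $w$-component of the output as one more query, and pad the sequence to $S(r-1)$ queries. Divide it into $S$ consecutive groups of size $r-1$. We choose the frame of stage $j$ while answering group $j$, and maintain the property

$$\|\xi-p_j\|\ge\sqrt3\quad\text{for every query in a group before }j. \tag{B5}$$

This is vacuous for $j=0$.

*Choice of the frame.* At the beginning of group $j$, choose any unit vector $e_0$. Let $(u_i,\xi_i)$ be the $i$th query of the group, and put $v_i=\xi_i-p_j$. On receiving it, choose a unit vector

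$$e_i\perp e_0,\dots,e_{i-1},v_1,\dots,v_i. \tag{B6}$$

The available subspace has dimension at least $m-1-2(r-1)\ge r$.

For the last vector $e=e_{r-1}$, require in addition that

$$|e^T(\xi-p_j)|\le\tfrac12\|\xi-p_j\| \tag{B7}$$

for all queries in earlier groups. For a uniform unit vector in a space of dimension at least $r$, each inequality fails with probability at most $2e^{-r/8}$, by the spherical cap bound [18, Lemma 2.2]. A suitable $e$ therefore exists. Queries in group $j$ also satisfy (B7), by (B6).

For every query made so far, writing $v=\xi-p_j$, we obtain

$$\|\xi-p_{j+1}\|^2=\|v-2e\|^2\ge\|v\|^2-2\|v\|+4\ge3.$$

This proves (B5) for $j+1$. For queries in earlier groups, (B5) and (B7) also give

$$\|\xi-p_j-\tau e\|^2\ge\tfrac34\|v\|^2\ge\tfrac94\qquad\text{for every }\tau\in\mathbb R. \tag{B8}$$

*Answers.* We must answer the $i$th query of group $j$ using only the vectors already chosen. There are three cases.

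1. If $u_i$ precedes stage $j$, the value of (B2) is already determined.

2. Suppose $u_i$ lies in stage $j$ with $s\le\ell+1$. Since $e_{r-1}$ will be orthogonal to $v_i$, and $H(\ell)e_{r-1}=-e_0$,
$$\|\xi_i-\gamma(u_i)\|^2=\|v_i\|^2+4\alpha(s-\ell)^2,$$
$$Q(u_i)\big(\xi_i-\gamma(u_i)\big)=H(\min\{s,\ell\})v_i+2\alpha(s-\ell)e_0.$$
By (B6), $v_i$ is orthogonal to $e_i,\dots,e_{r-1}$. By (B1), its image under $H$ is therefore determined by $v_i$ and $e_0,\dots,e_i$. We return the resulting value of (B2).

3. For every larger $u_i$, we return zero. In the remainder of stage $j$, the curve is at $p_{j+1}$, which is at distance at least $\sqrt3$ from $\xi_i$. In each later stage, (B8) keeps the curve at distance at least $3/2$. For $u_i\ge R$, the curve is at $p_S$, and (B5) applies. The completed function (B2) thus vanishes at this query.

All answers agree with the completed black box. Finally, (B5) for $j=S$ applies to the output. ∎

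**Proof of Theorem 2.** Take $\zeta$ as in Lemma 7 and

$$S=\left\lfloor\frac{G/\zeta-1}{2\ell+1}\right\rfloor.$$

Then $\zeta(R+1)\le G$. We have $r>(m-1)/6$ and $\ell\le\log_2m$. For large $C_0$, the left inequality in (10) gives $S=\Omega(G/(\epsilon\log m))$, and the right inequality gives $Sr<\tfrac12e^{r/8}$.

By Lemmas 7 and 8, at least

$$S(r-1)=\Omega\left(\frac{mG}{\epsilon\log m}\right)$$

evaluations are necessary. The derivative bounds were established in Lemma 7. ∎

**Proof of Corollary 1.** In case (a), $d/\epsilon\le\sqrt m$ and $m\epsilon/d\ge\sqrt m$. Together with (10), these inequalities make each term in (9) of order at most $mG/(\epsilon\log m)$. Theorem 2 gives the matching lower bound.

For (b), we use the exact-value lower bound of Xia and Yuan [7], with smoothness constant one and Lipschitz constant $\sqrt G$. It states that there are universal $c',C'>0$ such that, if

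$$\eta^2\le c'G,\qquad d\ge C'(G/\eta^2)\log(2+G/\eta^2),$$

then $\Omega(dG/\eta^2)$ evaluations are needed to find a point with $\|\nabla F\|\le\eta$. The bound is over $\sqrt G$-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient and $F(0)-\inf F\le G$.

Consider the problem of minimising $y$ subject to

$$y=F(w_1,\dots,w_d),\qquad w_{d+1}=\dots=w_m=0,$$

started at $w=0$. It has $d$ degrees of freedom and satisfies AS1–AS3 with $\kappa=L=1$. At an $\epsilon$-critical point, the multiplier of the first equality satisfies $|1+\lambda|\le\epsilon$ and $\|\lambda\nabla F\|\le\epsilon$. Hence $\|\nabla F\|\le2\epsilon$.

The cited bound with $\eta=2\epsilon$ gives $N^*=\Omega(dG/\epsilon^2)$. Its conditions hold when $C_0$ is large. Combining this with Theorems 1 and 2 proves (b). ∎
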